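# The Tyranny of the Mean in Truthful Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model is trained on data held by self-interested agents, payments can make honest reporting a dominant strategy, provided the learner minimizes a weighted and regularized sum of the reported losses. Robustness and fairness call for other learning rules. Roberts' theorem excludes such rules when losses are arbitrary, but its proofs break down for convex losses, and in dimension one its conclusion is false. We settle the convex case. Every deterministic truthful rule whose outputs do not all lie on one line minimizes a fixed weighted sum of the losses plus a fixed regularizer. This holds for every class of continuous losses that contains the strongly convex quadratics, and for least-squares, least-absolute-deviation and logistic regression. No regularity of the rule is assumed. It follows that one agent can always steer a truthful learner, and that with $n$ agents the best truthful approximation of min-max fairness is exactly $n$. We also show that truthfulness and robustness are compatible for coordinate-wise separable losses.

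## 1 Introduction

In collaborative learning, $n$ agents contribute data and a server returns a single model $\theta\in\mathbb R^d$. Agent $i\in[n]:=\{1,\dots,n\}$ evaluates the model through a private loss $\ell_i$, typically an empirical risk, from a known class $\mathcal L$. A *learning rule* is a map $A:\mathcal L^n\to\mathbb R^d$ from reported losses to a model. An agent may distort its data to pull the model towards its own optimum, and the server may charge payments to remove this incentive (Dekel et al., 2010). Formally, $A$ is *truthful* if there are payments $p_i:\mathcal L^n\to\mathbb R$ such that, for every profile $\ell=(\ell_1,\dots,\ell_n)$, agent $i$ and report $\ell_i'\in\mathcal L$,

$$
\ell_i(A(\ell))+p_i(\ell)\;\le\;\ell_i(A(\ell_i',\ell_{-i}))+p_i(\ell_i',\ell_{-i}).\tag{1}
$$

The standard truthful rules perform *weighted regularized risk minimization*,

$$
A(\ell)\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \sum_{i=1}^n\alpha_i\ell_i(\theta)+R(\theta),\qquad \alpha_i\ge0,\quad\sum_{i=1}^n\alpha_i=1,\tag{2}
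$$

with Vickrey–Clarke–Groves payments (Groves, 1973). The weights and the regularizer do not depend on the reports, and $R$ may take the value $+\infty$ to encode constraints. Many useful rules have a different form. Robust learning replaces the average of the gradients with a median or a trimmed mean (Yin et al., 2018). Fair learning minimizes the largest loss rather than the sum (Mohri et al., 2019). Can payments make any rule outside (2) truthful?

When agents may assign arbitrary values to three or more outcomes, Roberts (1979) proved that they cannot. Determining the restricted domains on which this remains true is a long-standing problem (Lavi et al., 2003; Nisan, 2007). To our knowledge, it has remained open for convex losses. The known arguments make two or three chosen outcomes much better than all the others, but a convex loss that is small at two models is also small between them. This obstruction is real: for $d=1$ and strongly convex losses, the median of the agents' minimizers is truthful without any payment (Moulin, 1980).

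**Main result.** We show that the exceptions are confined to dimension one. The precise statement and its proof are in Section 2.

> **Theorem 1 (informal).** *Unless its outputs lie on a line, a truthful rule for convex losses is weighted regularized risk minimization.*

The rule need not be continuous, surjective or symmetric. It suffices that the agents can report strongly convex quadratics. The conclusion also holds when they report datasets for least-squares, least-absolute-deviation or logistic regression (Theorem 3). We draw three consequences.

**Consequence I: Truthful learners are not robust (cf. Section 3.1).** Under any truthful rule with non-collinear outputs, some agent can bring the model arbitrarily close to any point of the range, whatever the others report. Moreover, if a rule tolerates one corrupted agent, then the gain from misreporting is unbounded under every payment scheme.

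**Consequence II: Truthful learners are not fair (cf. Section 3.2).** For nonnegative losses, minimizing the sum approximates the min-max objective within a factor $n$. No truthful rule does better, already for least-absolute-deviation regression in the plane.

**Consequence III: Other truthful rules require restricted losses (cf. Section 4).** The proof uses losses whose curvature can be oriented in any direction. When losses are coordinate-wise separable, the coordinate-wise trimmed mean yields a rule that is both truthful and robust.

## 2 Only Weighted Risk Minimization Is Truthful

Let $\mathcal E$ be the space of polynomials of degree at most two on $\mathbb R^d$, and let $\mathcal Q\subset\mathcal E$ be the open cone of those with positive definite Hessian. We write $\rho_z(\theta):=\|\theta-z\|^2$ for the squared Euclidean distance, and $\ell+\psi\mathbf 1:=(\ell_1+\psi,\dots,\ell_n+\psi)$.

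A function with values in $\mathbb R\cup\{+\infty\}$ is *proper* if it is finite somewhere. We call it *regular* if it is proper, lower semicontinuous (l.s.c.) and bounded below by a polynomial of degree at most two.

Distinct reports, such as datasets, are allowed to carry the same loss. In that case we fix one report for each element of $\mathcal Q$.

**Theorem 1.** *Let $\mathcal L\supseteq\mathcal Q$ be a class of continuous functions on $\mathbb R^d$, and let $A:\mathcal L^n\to\mathbb R^d$ be a truthful rule whose range is not contained in a line. Then there are weights $\alpha$ and a regular function $R$ such that (2) holds for all $\ell\in\mathcal L^n$. For each $i$ with $\alpha_i>0$, the payments must have the form*

$$
p_i(\ell)=\frac1{\alpha_i}\Big(\sum_{j\ne i}\alpha_j\ell_j+R\Big)(A(\ell))+h_i(\ell_{-i}).\tag{3}
$$

*Conversely, a rule that satisfies (2) with $R$ proper, and ignores the agents of weight zero, is truthful.*

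*If $A$ is also unanimous, meaning that $A(q,\dots,q)$ minimizes $q$ for all $q\in\mathcal Q$, then $R$ is constant. If it is moreover permutation-invariant, then it minimizes the unweighted sum of the losses.*

**Proof.** The converse is the usual Groves argument. Under (3), the total cost of agent $i$ is the objective in (2) divided by $\alpha_i$, plus a term that its report does not affect. Agents of weight zero pay nothing.

The direct implication takes five steps. Step 1 shows that the model cannot move in a direction that every agent has come to like less. Step 2 merges the agents into one fictitious agent, who faces a price for each model. Step 3 shows that the price difference between two models depends only on the losses along the line through them. Step 4 compares the three sides of a triangle. These four steps concern the restriction of $A$ to $\mathcal Q^n$, whose range we denote by $X$. Step 5 returns to $\mathcal L$.

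We use two standard tools, stated and proved in Appendix A. The first (Lemma 9) includes the fact that a rule $a$ for a single agent is truthful if and only if

$$
\sum_{j=0}^{J-1}(\psi_{j+1}-\psi_j)(a(\psi_j))\ge0\quad\text{for every cycle of reports }\psi_0,\dots,\psi_J=\psi_0.\tag{4}
$$

A rule for $n$ agents is truthful exactly when this holds for each agent with the other reports fixed. The second tool (Lemma 10) recovers a regular function $P$ from the minima of $K\rho_z+P$.

Given two profiles $\ell,\ell'$, replace $\ell_i$ by $\ell'_i$ for $i=1,\dots,n$ in turn, and let $x_0=A(\ell),x_1,\dots,x_n=A(\ell')$ be the successive outputs. Cycles of length two give

$$
(\ell_i'-\ell_i)(x_i)\le(\ell_i'-\ell_i)(x_{i-1}),\qquad i\in[n].\tag{5}
$$

In particular, if every $\ell_i'-\ell_i$ has $A(\ell)$ as its unique minimizer, then $A(\ell')=A(\ell)$.

**Step 1.** Let $\ell,\ell'\in\mathcal Q^n$, and put $x=A(\ell)$, $y=A(\ell')$, $\delta=y-x$ and $\chi_i=\ell_i'-\ell_i$. We claim that the following is impossible:

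$$
\langle\nabla\chi_i(x),\delta\rangle>0\quad\text{and}\quad\langle\nabla\chi_i(y),\delta\rangle>0\qquad\text{for all }i\in[n].\tag{6}
$$

Suppose that (6) holds, so that $\delta\ne0$. Let $\Pi$ be the orthogonal projector onto $\delta^\perp$, put $v_i=\nabla\chi_i(y)$, and define

$$
S_i=\frac{v_iv_i^\top}{\langle v_i,\delta\rangle}+t\Pi,\qquad S_i'=S_i-\nabla^2\chi_i .
$$

The rank-one term is the two-point interpolation used by Boudou et al. (2026). It gives $S_i\delta=\nabla\chi_i(y)$, and hence $S_i'\delta=\nabla\chi_i(x)$. Thus $\delta^\top S_i\delta$ and $\delta^\top S'_i\delta$ are positive and independent of $t$. By taking Schur complements, all the matrices $S_i,S_i'$ are positive definite for large $t$.

Comparing Hessians, and gradients at $y$, shows that

$$
\ell_i''(\theta):=\ell_i(\theta)+\tfrac12(\theta-x)^\top S_i(\theta-x)=\ell_i'(\theta)+\tfrac12(\theta-y)^\top S_i'(\theta-y)+\text{const}.
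$$

Hence $\ell''\in\mathcal Q^n$. By (5), we have both $A(\ell'')=x$ and $A(\ell'')=y$, a contradiction.

**Step 2.** For $\ell\in\mathcal E^n$, let $\Omega_\ell=\{\psi\in\mathcal E:\ell+\psi\mathbf 1\in\mathcal Q^n\}$. We prove that there is a regular function $P_\ell$, finite on $X$, such that

$$
A(\ell+\psi\mathbf 1)\in\operatorname{argmin}(\psi+P_\ell)\qquad\text{for all }\psi\in\Omega_\ell.\tag{7}
$$

*A pinning estimate.* Let $q\in\mathcal Q^n$, $x=A(q)$ and $K>0$. If $e\in\mathcal E^n$ satisfies $\|\nabla^2e_i\|_{\rm op}\le K$ and $\|\nabla e_i(x)\|\le\gamma$ for all $i$, then

$$
\|A(q+e+K\rho_x\mathbf 1)-x\|\le2^{n+1}\gamma/K.\tag{8}
$$

Indeed, at distance $r$ from $x$, the function $e_i-e_i(x)+K\rho_x$ lies between $\frac K2r^2-\gamma r$ and $\frac{3K}2r^2+\gamma r$. With $r_i=\|x_i-x\|$ and $s=\gamma/K$, inequality (5) gives

$$
(r_i-s)^2\le3r_{i-1}^2+2sr_{i-1}+s^2\le(2r_{i-1}+s)^2 .
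$$

So $r_i\le2r_{i-1}+2s$, and (8) follows from $r_0=0$. In particular, for every $K>0$, the rule $A$ is jointly continuous at the profile $q+K\rho_x\mathbf 1$, where its value is $x$.

*Local boundedness.* Fix $q\in\mathcal Q^n$. For $q'$ near $q$, the differences $q_i'-q_i/2$ stay in a compact subset of $\mathcal Q$. They are therefore uniformly coercive, and uniformly bounded on bounded sets. Applying (5) from $q/2$ to $q'$ bounds $x_1,\dots,x_n$ in turn. Thus $A$ is locally bounded on $\mathcal Q^n$.

*Merging the agents.* Equip $\mathcal E$ with an inner product, and define $\Phi:\mathcal Q^n\to\mathcal E$ by $\langle\Phi(q),\psi\rangle=\psi(A(q))$. The map $\Phi$ is locally bounded, is continuous wherever $A$ is, and satisfies the cyclic inequality (4) in each argument separately. By Lemma 11 in Appendix B, it also satisfies this inequality when all arguments are shifted together, provided the cycle visits only points of continuity.

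Take any cycle $\psi_0,\dots,\psi_J=\psi_0$ in $\Omega_\ell$. Let $z_j=A(\ell+\psi_j\mathbf 1)$, and let $\psi_j^\eta=\psi_j+\eta\rho_{z_j}$ for $\eta>0$. By (8), $A$ is continuous at $\ell+\psi^\eta_j\mathbf 1$ with value $z_j$. Therefore

$$
\sum_{j=0}^{J-1}(\psi^\eta_{j+1}-\psi^\eta_j)(z_j)\ge0 .
$$

Letting $\eta\to0$ shows that $\psi\mapsto A(\ell+\psi\mathbf 1)$ satisfies (4). Lemma 9 then provides a regular $P_\ell$ satisfying (7). We fix one such function for each $\ell$.

*Finiteness on $X$.* Let $x=A(q)\in X$ and $m_K=\min(K\rho_x+P_\ell)$. For large $K$, (7) and (8) with $e=\ell-q$ show that this minimum is attained within distance $C/K$ of $x$, with $C$ independent of $K$. Evaluating $2K\rho_x+P_\ell$ at that point gives $m_{2K}\le m_K+C^2/K$. Hence $m_K$ stays bounded along a doubling sequence, and $P_\ell(x)<\infty$ by Lemma 10(i).

**Step 3.** For distinct $x,y\in X$ and $\ell\in\mathcal E^n$, define

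$$
D_{xy}(\ell)=P_\ell(y)-P_\ell(x).
$$

Let $L$ be the line through $x$ and $y$, oriented by $u=(y-x)/\|y-x\|$. We prove that, for $\ell,\tilde\ell\in\mathcal E^n$,

$$
\text{every }\tilde\ell_i-\ell_i\text{ is nondecreasing along }L\quad\Longrightarrow\quad D_{xy}(\tilde\ell)\ge D_{xy}(\ell).\tag{9}
$$

The restrictions of $P_\ell$ and $P_{\tilde\ell}$ to $L$ are regular. Fix $K$ large, and for $a\in\mathbb R$ put

$$
m_K(a)=\min_{s\in\mathbb R}\ K(s-a)^2+P_\ell(x+su).
$$

Let $M(a)$ be the set of minimizers. Define $\tilde m_K$ and $\tilde M$ in the same way from $\tilde\ell$.

We confine the output near $L$ with the penalties

$$
\psi_{a,t}=K\rho_{x+au}+t\operatorname{dist}(\cdot,L)^2,\qquad t\ge0,
$$

which belong to $\Omega_\ell\cap\Omega_{\tilde\ell}$ since $K$ is large. By (7), the output $\theta_t=A(\ell+\psi_{a,t}\mathbf 1)$ satisfies $(\psi_{a,t}+P_\ell)(\theta_t)\le m_K(a)$. The function $K\rho_{x+au}+P_\ell$ is coercive and l.s.c. Hence $\theta_t$ is bounded, and each of its cluster points as $t\to\infty$ has the form $x+su$ with $s\in M(a)$.

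Let $b<a$ and $\tilde\theta_t=A(\tilde\ell+\psi_{b,t}\mathbf 1)$. Along some sequence $t\to\infty$, we have $\theta_t\to x+su$ and $\tilde\theta_t\to x+\tilde su$, with $s\in M(a)$ and $\tilde s\in\tilde M(b)$. The two profiles differ by

$$
\chi_i=\tilde\ell_i-\ell_i+K(\rho_{x+bu}-\rho_{x+au}).
$$

This function does not depend on $t$, and $\langle\nabla\chi_i,u\rangle\ge2K(a-b)>0$ on $L$. If $\tilde s>s$, then (6) holds for the outputs $\theta_t$ and $\tilde\theta_t$ far enough along the sequence, contradicting Step 1. Thus $\tilde s\le s$.

By Lemma 10(ii), for almost every $a$ we have $M(a)=\{s(a)\}$ and $\tilde M(a)=\{\tilde s(a)\}$. Letting $b\uparrow a$ gives $\tilde s(a)\le s(a)$. The locally Lipschitz function $\tilde m_K-m_K$ therefore has derivative $2K(s(a)-\tilde s(a))\ge0$ almost everywhere, so

$$
\tilde m_K(\|y-x\|)-\tilde m_K(0)\ge m_K(\|y-x\|)-m_K(0).
$$

Letting $K\to\infty$ and using Lemma 10(i) proves (9).

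**Step 4.** Assume that $X$ is not contained in a line; this is verified in Step 5. We write $\ell(\theta)=(\ell_1(\theta),\dots,\ell_n(\theta))$.

Applying (9) twice, $D_{xy}(\ell)$ is unchanged when each $\ell_i$ is modified by an element of $\mathcal E$ that is constant on the line $xy$. So it depends only on the increments $\ell(y)-\ell(x)$ and on the curvatures $(y-x)^\top\nabla^2\ell_i\,(y-x)$.

We first eliminate the curvatures. Choose $z\in X$ off the line $xy$. Let $\lambda_x$ be an affine function equal to $1$ at $x$ and to $0$ at $y,z$, and define $\lambda_y$ likewise. The quadratic $\lambda_x\lambda_y$ vanishes on the lines $yz$ and $zx$. Adding multiples of it to the $\ell_i$ therefore leaves $D_{yz}$ and $D_{zx}$ unchanged. It also leaves $D_{xy}$ unchanged, because

$$
D_{xy}+D_{yz}+D_{zx}=0 .
$$

However, $\lambda_x\lambda_y$ equals $s(1-s)$ at $x+s(y-x)$. These additions thus change the curvatures along $xy$ arbitrarily while preserving the increments. Consequently, for all distinct $x,y\in X$, there is a function $f_{xy}:\mathbb R^n\to\mathbb R$ with

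$$
D_{xy}(\ell)=f_{xy}(\ell(y)-\ell(x)).
$$

Applying (9) to multiples of $\lambda_y$ shows that $f_{xy}$ is coordinate-wise nondecreasing.

Put $g_{xy}=f_{xy}-f_{xy}(0)$. Affine functions take arbitrary values on a non-collinear triple $x,y,z\in X$, so

$$
g_{xy}(v)+g_{yz}(w)=g_{xz}(v+w)\qquad\text{for all }v,w\in\mathbb R^n .
$$

Taking $v=0$ or $w=0$ gives $g_{xy}=g_{xz}=g_{yz}$. By permuting the triple, its six ordered pairs share one function $g$. This function is additive and nondecreasing, so $g(v)=\langle\alpha,v\rangle$ for some $\alpha\in\mathbb R_+^n$.

Fix one such triangle. Every other point of $X$ forms a non-collinear triple with two of its vertices, and the shared side forces the same $\alpha$. Writing $P_0$ for the price function of the zero profile, we obtain

$$
P_\ell(\theta)=\sum_{i=1}^n\alpha_i\ell_i(\theta)+P_0(\theta)+c(\ell)\qquad\text{for all }\theta\in X,\ \ell\in\mathcal E^n .
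$$

Now let $q\in\mathcal Q^n$ and $\psi\in\mathcal E$, and apply (7) with $\ell=q-\psi\mathbf 1$. The point $A(q)$ minimizes

$$
\Big(1-\sum_i\alpha_i\Big)\psi+\sum_i\alpha_iq_i+P_0
$$

over $X$. Since $\psi$ is arbitrary and $X$ has more than one point, $\sum_i\alpha_i=1$. Let $v(q)$ be the minimum value.

Let $R$ be the l.s.c. envelope of the function equal to $P_0$ on $X$ and to $+\infty$ elsewhere. The continuous function $v(q)-\sum_i\alpha_iq_i$ lies below that function, hence below $R$, with equality at $A(q)$. Thus $R$ is regular and (2) holds on $\mathcal Q^n$.

**Step 5.** We use the following fact about a truthful single-agent rule $a:\mathcal L\to\mathbb R^d$.

*Let $\beta\ge0$ and let $S$ be proper and l.s.c. If $a(\psi)$ minimizes $\beta\psi+S$ for all $\psi\in\mathcal Q$, then it does so for all $\psi\in\mathcal L$.*

Let $P$ be the regular price function of $a$ given by Lemma 9.

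- If $\beta>0$, then $S/\beta$ is regular, and $a(K\rho_z)$ minimizes both $K\rho_z+P$ and $K\rho_z+S/\beta$. Lemma 10(iii) gives $P=S/\beta+\text{const}$, which proves the fact.
- If $\beta=0$, let $x=a(\psi)$ with $\psi\in\mathcal L$. As $P(x)<\infty$, Lemma 10(i) gives $a(K\rho_x)\to x$. These points lie in the closed set $\operatorname{argmin}S$, so $x$ does too.

We apply the fact to agents $1,\dots,n$ in turn, each time enlarging one agent's reports from $\mathcal Q$ to $\mathcal L$.

First take $\beta=0$, and let $S$ be zero on a line and $+\infty$ off it. This shows that if $X$ were contained in a line, the whole range of $A$ would be too. So Step 4 applies.

Next take $\beta=\alpha_i$ and $S=\sum_{j\ne i}\alpha_j\ell_j+R$. This extends (2) to $\mathcal L^n$. With (2) established, the identity $P=S/\alpha_i+\text{const}$ holds for every $\ell_{-i}$ whenever $\alpha_i>0$, which is (3).

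Finally, if $A$ is unanimous, then $z$ minimizes both $K\rho_z+R$ and $K\rho_z$, so $R$ is constant by Lemma 10(iii). In that case $A(\rho_{z_1},\dots,\rho_{z_n})=\sum_i\alpha_iz_i$, and permutation invariance forces equal weights. ∎

**Remark 2.** Theorem 1 contains Roberts' theorem, which the proof does not use. Place $k\ge3$ outcomes at the vertices of a simplex in $\mathbb R^{k-1}$. Every cost vector is the restriction of an element of $\mathcal Q$ to these vertices. A truthful rule onto the $k$ outcomes therefore induces a truthful rule on $\mathcal Q^n$ with non-collinear range.

Common classes of empirical risks do not contain $\mathcal Q$, but they approximate it, and this is enough. The proof of the next result is in Appendix C.

**Theorem 3.** *Let each agent report a finite dataset, of any size, of pairs $(\xi,y)$ with $\|\xi\|\le1$ and $|y|\le1$. Let its loss be the sum over the dataset of one of the following functions, the same for all agents:*

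$$
(\langle\xi,\theta\rangle-y)^2,\qquad|\langle\xi,\theta\rangle-y|,\qquad\log\big(1+e^{-y\langle\xi,\theta\rangle}\big)\ \text{ with }y=\pm1 .
$$

*Then every truthful rule whose range is not contained in a line satisfies (2), for some weights $\alpha$ and some regular $R$.*

## 3 Consequences for Collaborative Learning

The characterization reduces questions about all truthful rules and all payments to questions about a weighted sum.

### 3.1 Consequences for Robustness

Averaging is vulnerable to a single corrupted input (Blanchard et al., 2017). Every truthful rule with non-collinear outputs shares this weakness.

**Corollary 4.** *Under the assumptions of Theorem 1 or Theorem 3, there is an agent $i$ such that, for every $\ell_{-i}$, the set $\{A(\ell_i,\ell_{-i}):\ell_i\in\mathcal L\}$ is dense in the range of $A$.*

**Proof.** In the setting of Theorem 1, choose $i$ with $\alpha_i>0$. The function $(\sum_{j\neq i}\alpha_j\ell_j+R)/\alpha_i$ is regular, and is finite at every point $x$ of the range. By Lemma 10(i), $A(K\rho_x,\ell_{-i})\to x$ as $K\to\infty$. In the setting of Theorem 3, apply this to the extension in Lemma 12 and use part (i) of that lemma. ∎

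The conflict persists under approximate truthfulness. Call $A$ *$\varepsilon$-truthful* if (1) holds with $\varepsilon$ added to its right-hand side. Call it *$r$-robust* if $\|A(\ell)-x\|\le r$ whenever at least $n-1$ of the reported losses are minimized at $x$.

**Corollary 5.** *Let $d\ge2$ and $n\ge3$. For all finite $\varepsilon$ and $r$, no rule on $\mathcal Q^n$ is both $\varepsilon$-truthful and $r$-robust.*

**Proof.** Suppose that $A$ is both. Then (4) holds with $-J\varepsilon$ in place of $0$.

Given $\ell\in\mathcal Q^n$, choose $c>0$ such that $\chi_i=\ell_i-c\rho_0\in\mathcal Q$ for all $i$. For an integer $k\ge1$, pass from $kc\rho_0\mathbf 1$ to $k\ell$ one agent at a time. The successive outputs satisfy $\|x_0\|\le r$ and $\chi_i(x_i)\le\chi_i(x_{i-1})+2\varepsilon/k$. Hence $A(k\ell)$ is bounded in $k$.

Let $\widehat A(\ell)$ be its limit along a fixed free ultrafilter on $\mathbb N$. Dividing the approximate cyclic inequalities by $k$ and passing to the limit shows that $\widehat A$ is truthful. It is also $r$-robust, so its range meets every closed ball of radius $r$. This range is therefore unbounded and not contained in a line. By Corollary 4, one agent can move the output arbitrarily far while all the others report $\rho_0$. This contradicts $r$-robustness. ∎

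### 3.2 Consequences for Fairness

For nonnegative losses, say that $A$ is *$c$-fair* if

$$
\max_i\ell_i(A(\ell))\le c\,\inf_\theta\max_i\ell_i(\theta)\qquad\text{for all }\ell .
$$

**Corollary 6.** *Let $d,n\ge2$, and consider the absolute loss in Theorem 3. A truthful $c$-fair rule exists if and only if $c\ge n$.*

**Proof.** Minimizing the sum of the losses is truthful and $n$-fair.

Conversely, let $A$ be truthful and $c$-fair. If all agents report $t\|\theta-x\|_1$ with $t>0$, the output must be $x$. So the range is $\mathbb R^d$ and (2) holds. Moreover, $R(x)\le t\|\theta-x\|_1+R(\theta)$ for all $x$, $\theta$ and $t>0$, so $R$ is constant.

Choose $i$ with $\alpha_i\le1/n$, and let $b>1/(n-1)$. Let agent $i$ report $\|\theta-e_1\|_1$, where $e_1$ is the first basis vector, and let the others report $b\|\theta\|_1$. Since $(1-\alpha_i)b>\alpha_i$, the output is $0$, and agent $i$ has loss $1$. At $e_1/(1+b)$, all losses equal $b/(1+b)$. Thus $c\ge1+1/b$, and we let $b\downarrow1/(n-1)$. ∎

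Without payments, only one agent can matter. For quadratic losses this is the dictatorship theorem of Zhou (1991).

**Corollary 7.** *Under the assumptions of Theorem 1 or Theorem 3, suppose that $A$ is truthful with zero payments. Then there are an agent $i$ and a set $\Theta$ such that $A(\ell)$ always minimizes $\ell_i$ over $\Theta$.*

**Proof.** By Lemma 12(ii), we may assume $\mathcal L\supseteq\mathcal Q$. Let $\Theta=\{R<\infty\}$, choose $i$ with $\alpha_i>0$, and fix $\ell_{-i}$. By Step 5, the price function of agent $i$ is

$$
P=\frac1{\alpha_i}\Big(\sum_{j\ne i}\alpha_j\ell_j+R\Big)+\text{const}.
$$

For $x\in\Theta$, the outputs $x_K=A(K\rho_x,\ell_{-i})$ tend to $x$ and satisfy $P(x_K)=0$. Their optimality gives $P(x)\ge0$, and lower semicontinuity gives $P(x)\le0$. So $\sum_{j\ne i}\alpha_j\ell_j+R$ is constant on $\Theta$ for every $\ell_{-i}$. As $\Theta$ has at least two points, $\alpha_j=0$ for $j\ne i$, and $R$ is constant on $\Theta$. ∎

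## 4 Truthful and Robust Rules for Separable Losses—A Positive Result

The matrices of Step 1 and the penalties of Step 3 have arbitrary orientations. We now show that the conclusion can fail when this freedom is removed.

Let $\mathcal L_{\rm sep}$ consist of the losses $\ell_i(\theta)=\sum_{k=1}^d\ell_{ik}(\theta_k)$, where each $\ell_{ik}$ is continuously differentiable and strongly convex. Let $F:\mathbb R^n\to\mathbb R$ be continuous and coordinate-wise nondecreasing, with $F(g+t\mathbf 1)=F(g)+t$. In this section, primes denote derivatives. The function

$$
s\mapsto F(\ell_{1k}'(s),\dots,\ell_{nk}'(s))
$$

is continuous and increases at least at a fixed positive rate. Define the $k$-th coordinate of $A_F(\ell)$ as its unique zero.

**Lemma 8.** *The rule $A_F$ is truthful on $\mathcal L_{\rm sep}^n$.*

**Proof.** Payments can be added over coordinates, so assume $d=1$. Fix $i$ and $\ell_{-i}$, write $a(\psi)=A_F(\psi,\ell_{-i})$, and define the nonincreasing function

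$$
\tau(s)=\sup\{g\in\mathbb R:F(g,\ell_{-i}'(s))<0\}\in[-\infty,+\infty],
$$

where $g$ occupies the $i$-th argument. For every report $\psi$,

$$
\psi'(s)\le\tau(s)\ \text{ if }s<a(\psi),\qquad\psi'(s)\ge\tau(s)\ \text{ if }s>a(\psi).\tag{10}
$$

In particular, $\tau$ is bounded on the open interval between any two outputs of $a$. Fix one output $s_0$ and charge $-\int_{s_0}^{a(\psi)}\tau$. An agent with loss $\psi$ who induces the output $y$ changes its total cost by $\int_{a(\psi)}^y(\psi'-\tau)$. This is nonnegative by (10). ∎

Take for $F$ the trimmed mean, which discards the $f$ largest and $f$ smallest inputs and averages the rest, with $1\le f<n/2$. Suppose that at most $f$ agents are corrupted. If $s$ exceeds the $k$-th coordinate of every honest minimizer, then at most $f$ derivatives at $s$ are nonpositive, so their trimmed mean is positive. The symmetric statement holds on the other side. Thus each coordinate of the output lies between the extreme coordinates of the honest minimizers.

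This rule is truthful, $0$-robust and onto $\mathbb R^d$, so the strongly convex quadratics in Theorem 1 cannot be replaced by the diagonal ones. Applying its one-dimensional version to the restrictions of the losses to a fixed line shows that the assumption on the range is also necessary.

## 5 Implications of the Characterization for Related Work

**Characterizations of truthful mechanisms.** Roberts' theorem has several proofs (Lavi et al., 2009; Dobzinski and Nisan, 2009; Mishra and Sen, 2012). Under additional axioms, it has been extended to allocation domains (Lavi et al., 2003; Nath and Sen, 2015). The closest result to ours is that of Carbajal et al. (2013), who treat infinite outcome sets with continuous, piecewise linear or smooth valuations. Their domains must allow pairs of outcomes to be raised above the others, which convexity prevents. Zhou (1991) handles convex preferences and finds the same threshold of two dimensions, but allows no payments.

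Our proof uses several ideas from this literature. The observation after (5) is Roberts' positive association of differences, and shifting all agents by a common amount appears in proofs of his theorem. Deriving additivity from price differences around a triangle follows the second proof of Lavi et al. (2009), which assumes a decisive agent. Uniqueness of payments goes back to Holmström (1979). The additional work needed for convex losses is to merge the agents over a continuum of outcomes, to localize prices to lines, and to eliminate the curvature.

**Learning from strategic agents.** Dekel et al. (2010) apply Groves payments to regression and give payment-free mechanisms in special cases. Chen et al. (2018) study strategyproof linear regression with public features and one label per agent. Balkanski and Zhu (2024) study strategyproof learning with advice. Our results concern agents who control their whole dataset, and identify what payments can achieve in that setting. Dekel et al. also conjecture a dictatorship theorem for the absolute loss in dimension at least two. Corollary 7 is a statement of this kind, but it does not resolve their conjecture, because their agents can misreport only labels.

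**Robust aggregation.** Trimming gradients gives fault tolerance for scalar convex problems (Su and Vaidya, 2015), and statistical guarantees when applied coordinate-wise (Yin et al., 2018). Lemma 8 adds truthfulness for separable losses. El-Mhamdi et al. (2023) quantify how far the geometric median is from being strategyproof. Corollary 5 applies to every robust rule and every payment scheme. Boudou et al. (2026) prove that a gradient aggregator preserves monotonicity for all convex losses only if it is positively affine, and that the coordinate-wise trimmed mean preserves it for separable losses. Their theorem concerns a fixed function of the gradients at one point and does not involve incentives. A learning rule here may depend on the losses in any way.

## 6 Discussion

For the loss classes considered here, a designer who wants dominant-strategy truthfulness and more than a line of possible models can choose only the weights, the regularizer and how ties are broken. Robustness to one corrupted agent, or a min-max guarantee better than $n$, requires a change of assumptions.

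Three such changes remain to be studied. First, our proof uses losses with arbitrarily large curvature and condition number, and we do not know whether the characterization holds under fixed bounds on these quantities. Second, we treat deterministic rules. The theorem applies to each realization of a randomized rule that is truthful for every random seed, but truthfulness in expectation allows further mechanisms, such as the exponential mechanism (Huang and Kannan, 2012). Third, a server that can verify features restricts the Hessians that agents may report. Section 4 shows that some restrictions of the Hessians permit robust truthful learning, and it would be useful to identify all of them.

## Appendix A. Prices and Envelopes

The first lemma combines the characterization of Rochet (1987) with the taxation principle.

**Lemma 9.** *Let $\mathcal M$ be a nonempty family of continuous functions on $\mathbb R^d$, and let $a:\mathcal M\to\mathbb R^d$.*

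*(i) The rule $a$ is truthful if and only if it satisfies (4).*

*(ii) If a payment $p$ makes $a$ truthful, there is a proper l.s.c. function $P$ such that $P(a(\psi))=p(\psi)$ and $a(\psi)\in\operatorname{argmin}(\psi+P)$ for all $\psi\in\mathcal M$. If $\mathcal M$ meets $\mathcal E$, then $P$ is regular.*

**Proof.** With $U(\psi)=\psi(a(\psi))+p(\psi)$, truthfulness reads

$$
U(\psi)\le U(\varphi)+(\psi-\varphi)(a(\varphi))\qquad\text{for all }\psi,\varphi\in\mathcal M.\tag{11}
$$

Summing around a cycle gives (4). Conversely, fix $\psi_0$, and let $U(\psi)$ be the infimum of $\sum_j(\psi_{j+1}-\psi_j)(a(\psi_j))$ over finite chains from $\psi_0$ to $\psi$. Closing the chain and using (4) shows that $U$ is finite. Extending a chain by one term gives (11). This proves (i).

For (ii), put $P(\theta)=\sup_{\psi\in\mathcal M}[U(\psi)-\psi(\theta)]$. This function is l.s.c., and $\varphi+P\ge U(\varphi)$ everywhere for each $\varphi\in\mathcal M$. By (11), equality holds at $a(\varphi)$. All the claims follow. ∎

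The second lemma collects standard properties of Moreau envelopes.

**Lemma 10.** *Let $P$ be regular on a Euclidean space. For all sufficiently large $K$, the minimum $m_K(z)=\min(K\rho_z+P)$ is attained for every $z$, and the following hold.*

*(i) As $K\to\infty$, $m_K(z)$ increases to $P(z)$. If $P(z)<\infty$, the minimizers tend to $z$.*

*(ii) The function $m_K$ is locally Lipschitz. For almost every $z$, the minimizer $\theta(z)$ is unique, $\nabla m_K(z)=2K(z-\theta(z))$, and minimizers at $z'$ tend to $\theta(z)$ as $z'\to z$.*

*(iii) Let $\tilde P$ also be regular. If $K\rho_z+P$ and $K\rho_z+\tilde P$ have a common minimizer for all $z$ and all large $K$, then $P=\tilde P+c$ for some $c\in\mathbb R$.*

**Proof.** There is a $K_0$ such that, for $K\ge K_0$, the l.s.c. function $K\rho_z+P$ is coercive, locally uniformly in $z$. This gives attainment.

(i) The values $m_K(z)$ are nondecreasing in $K$ and at most $P(z)$. If their limit $c$ is finite, any minimizers $\theta_K$ satisfy

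$$
(K-K_0)\rho_z(\theta_K)\le c-m_{K_0}(z),\qquad P(\theta_K)\le c .
$$

So $\theta_K\to z$, and $P(z)\le c$ by lower semicontinuity.

(ii) The function $m_K(z)-K\|z\|^2$ is a finite-valued infimum of affine functions of $z$. It is thus concave, locally Lipschitz and differentiable almost everywhere. Every minimizer $\theta$ gives it the supergradient $-2K\theta$. This yields uniqueness and the gradient formula at points of differentiability. Minimizers at $z'\to z$ are bounded, and their cluster points are minimizers at $z$ by lower semicontinuity.

(iii) By (ii), the two envelopes have equal gradients almost everywhere, so $m_K-\tilde m_K$ is a constant $c_K$. Evaluating at a point where $P$ is finite shows that $c_K$ has a limit in $[-\infty,\infty)$. Evaluating at a point where $\tilde P$ is finite shows that this limit exceeds $-\infty$. We conclude by (i). ∎

## Appendix B. Deferred Lemma for Step 2 of Theorem 1

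Call a map $G$ from a subset of a Euclidean space $\mathcal E$ to $\mathcal E$ *cyclic* if $\sum_j\langle G(\psi_j),\psi_{j+1}-\psi_j\rangle\ge0$ for every cycle in its domain. On an open convex domain, $G$ is cyclic if and only if it is a selection of supergradients of a concave function (Rockafellar, 1970, Theorem 24.8). It then equals the gradient of that function almost everywhere, and is therefore Lebesgue measurable.

**Lemma 11.** *Let $O\subseteq\mathcal E$ be open and convex. Let $\Phi:O^n\to\mathcal E$ be locally bounded and cyclic in each argument. Let $\ell\in\mathcal E^n$ and $\psi_0,\dots,\psi_J=\psi_0$ be such that each $\ell+\psi_j\mathbf 1$ lies in $O^n$ and is a point of continuity of $\Phi$. Then*

$$
\sum_{j=0}^{J-1}\langle\Phi(\ell+\psi_j\mathbf 1),\psi_{j+1}-\psi_j\rangle\ge0 .
$$

**Proof.** Suppose first that $\Phi$ is smooth. In each argument it is the gradient of a concave function, so each partial Jacobian is symmetric and negative semidefinite. The Jacobian of $\psi\mapsto\Phi(\ell+\psi\mathbf 1)$ is the sum of these matrices, and has the same two properties. The domain $\bigcap_i(O-\ell_i)$ of this map is open and convex. By the Poincaré lemma, the map is the gradient of a concave function, hence cyclic.

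In general we smooth one argument at a time, which avoids assuming joint measurability. Let $\kappa$ be a smooth probability density supported in the ball of radius $\epsilon$ of $\mathcal E$. For a map $\Psi$ that is locally bounded and cyclic in each argument, define

$$
(T_i\Psi)(q)=\int\Psi(q_i-z,q_{-i})\,\kappa(z)\,dz .
$$

The domain of the $i$-th argument is reduced to the points whose closed $\epsilon$-ball it contains, which is again an open convex set. The integrand is bounded, and it is measurable because $\Psi$ is cyclic in that argument.

The map $T_i\Psi$ is locally bounded. It is cyclic in each argument, since translations and averages preserve the cyclic inequalities. It is also Lipschitz in the $i$-th argument, locally uniformly in all the arguments, and it retains this property in any argument where $\Psi$ has it.

Thus $T_n\cdots T_1\Phi$ is jointly locally Lipschitz. Convolving it with $\kappa^{\otimes n}$ gives a smooth map $\Phi_\epsilon$ that is cyclic in each argument. For small $\epsilon$, its domain contains the profiles $\ell+\psi_j\mathbf 1$, and the smooth case gives the desired inequality for $\Phi_\epsilon$.

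Finally, $\Phi_\epsilon(q)$ lies in the closed convex hull of the values $\Phi(q')$ with $\max_i\|q'_i-q_i\|\le2\epsilon$. Hence $\Phi_\epsilon\to\Phi$ at points of continuity, and the inequality passes to the limit. ∎

## Appendix C. Deferred Proof of Theorem 3

Theorem 3 follows by applying Theorem 1 to the extension below, whose range contains that of $A$.

**Lemma 12.** *Let $\mathcal L$ be one of the three classes in Theorem 3. Every truthful rule $A$ on $\mathcal L^n$ extends to a truthful rule $\widehat A$ on $(\mathcal L\cup\mathcal Q)^n$ with the following properties.*

*(i) For $q\in\mathcal Q$ and $\ell_{-i}\in\mathcal L^{n-1}$, the point $\widehat A(q,\ell_{-i})$ lies in the closure of $\{A(\ell_i,\ell_{-i}):\ell_i\in\mathcal L\}$.*

*(ii) If $A$ is truthful with zero payments, so is $\widehat A$.*

**Proof.** *Approximation.* For each $q\in\mathcal Q$, we choose reports $q^{(k)}\in\mathcal L$ that converge locally uniformly to $q$ after constants are subtracted. Each class is closed under addition, and

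$$
q(\theta)=\sum_{j=1}^d(\langle u_j,\theta\rangle-c_j)^2+\text{const}
$$

for suitable $u_j$ and $c_j$. It suffices to treat one term $(\langle u,\theta\rangle-c)^2$.

- For the squared loss, this term is the loss of $N^2$ copies of $(u/N,c/N)$, a valid data point for large $N$. We take $q^{(k)}$ independent of $k$.
- For the absolute loss, duplicating rescaled points gives $w|\langle u,\theta\rangle-c-s|$ for any $w>0$ and $s\in\mathbb R$. Since $\int_{-k}^k|t-s|\,ds=t^2+k^2$ for $|t|\le k$, Riemann sums of mesh $k^{-2}$ give the approximation.
- For the logistic loss, $k$ copies of each of $(2u/\sqrt k,1)$ and $(2u/\sqrt k,-1)$ have total loss $2k\log\cosh(\langle u,\theta\rangle/\sqrt k)$ up to a constant. This tends to $\langle u,\theta\rangle^2$. Similarly, $k$ copies of $(-2b/k,1)$ give any linear term $\langle b,\theta\rangle$ in the limit. These data points are valid for large $k$.

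For a report $\psi\in\mathcal L$, put $\psi^{(k)}=\psi$. This defines $\ell^{(k)}\in\mathcal L^n$ for every profile $\ell\in(\mathcal L\cup\mathcal Q)^n$.

*Boundedness.* We claim that $A(\ell^{(k)})$ is bounded in $k$. For the squared loss the sequence is constant. In the other two cases, every element of $\mathcal L$ is convex and globally Lipschitz. Fix $\varphi\in\mathcal L$ with Lipschitz constant $G$.

Given $q\in\mathcal Q$, choose $r>0$ such that $q(\theta)-q(0)\ge(G+2)r$ on the sphere $\|\theta\|=r$. For large $k$, the same inequality holds for $q^{(k)}$ with $G+1$ in place of $G+2$. By convexity of $q^{(k)}$, the difference $\chi^{(k)}=q^{(k)}-\varphi$ then satisfies

$$
\chi^{(k)}(\theta)-\chi^{(k)}(0)\ge\|\theta\|\qquad\text{whenever }\|\theta\|\ge r .
$$

The functions $\chi^{(k)}-\chi^{(k)}(0)$ are also bounded on bounded sets, uniformly in $k$.

Start from the profile obtained from $\ell$ by replacing every quadratic with $\varphi$. Its output does not depend on $k$. Now replace these copies of $\varphi$ by the corresponding $q^{(k)}$, one at a time. By (5), a bounded sequence of outputs remains bounded after each replacement. This proves the claim.

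*Passing to the limit.* Fix a free ultrafilter on $\mathbb N$, and let $\widehat A(\ell)$ be the limit of $A(\ell^{(k)})$ along it. Then $\widehat A$ extends $A$ and satisfies (i). Additive constants cancel in (4), the losses converge locally uniformly, and the outputs are bounded. So (4) passes to the limit for each agent, and $\widehat A$ is truthful by Lemma 9. The same reasoning applied to (1) with zero payments gives (ii). ∎
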